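# Projection on a Smooth Convex Body by Plane Sections: the Oracle Complexity up to an Additive Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projection of a point on a convex body that is a union of balls of known radius $r$. An algorithm learns the body by querying its sections of bounded dimension, together with the normals along them. We propose an algorithm that queries one plane per iteration and stores one inside ball and one half-space. We then prove a lower bound, in high ambient dimension, for all randomized algorithms that query sections of any fixed dimension. Suppose that the distance to the body is known to be at most $(\kappa-1)r$, with $\kappa\ge16$, and that the residual of the starting point satisfies an explicit size condition. Then both bounds lie within $2+\frac14\ln\kappa$ queries of an explicit integral, at every accuracy. The best possible linear rate is $1-\kappa^{-1/2}$ for every $\kappa>1$. If only a starting point within distance $D$ is given, the optimal number of queries for error $\epsilon D$ is $(1-(2\epsilon)^{2/3})(D/r)^{2/3}+O(1)$, for fixed $\epsilon<1/2$ and $D/r\to\infty$.

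## 1. Introduction

Let $\mathcal C\subset\mathbb R^n$ be a convex body and let $a\notin\mathcal C$. We consider the problem

$$\min\ \|x-a\|\quad\text{s.t.}\quad x\in\mathcal C, \tag{1.1}$$

with solution $x^*$ and optimal value $d$. For an ellipsoid, Lin and Han [8] solve (1.1) by placing a ball inside $\mathcal C$, tangent at the current point, and moving to the place where the segment from $a$ to its center enters $\mathcal C$. Dai [3] noticed that this step takes place in a plane, and obtained much faster algorithms by working with the whole plane section. He closed with the suggestions that some conjugacy between successive sections might give a further gain, and that the approach might extend to general convex sets.

These suggestions lead to a precise question: how many sections does a projection require, and are planes enough? We answer it for the bodies on which the inside ball step is always available. Call $\mathcal C$ *$r$-smooth* if it is a union of balls of radius $r$. An ellipsoid is $r$-smooth with $r$ equal to its least radius of curvature. In this notation, the asymptotic factor proved in [3, (7.40)] for the gap $\|x_k-a\|-d$ is at best $1-(1+d/r)^{-2}$.

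The answer is governed by one function,

$$Q(\rho,\ell)=\max_{0<\theta\le1}\,(1-\theta)\Big(1-\frac{r}{\sqrt{\theta\rho^2+\theta^2\ell^2}}\Big),\qquad \rho\ge0,\ \ell>r. \tag{1.2}$$

Suppose that $r$ and a bound $\delta\ge d+r$ are known, and put $\kappa=\delta/r$. Suppose also that the starting point is a boundary point visible from $a$, whose normal line passes within $2R$ of $a$. Let $N_p$ be the least number of sections of dimension at most $p$ that suffices, in every ambient dimension, to locate $x^*$ within $\varepsilon$. Theorem 8 states that

$$\left|\,N_p-\int_\varepsilon^R\frac{2\,d\rho}{\rho\,\ln(1/Q(\rho,\delta))}\right|\le 2+\frac14\ln\kappa \tag{1.3}$$

whenever $p\ge2$, $\kappa\ge16$, $0<\varepsilon<R$ and $2R^2+r^2\le\delta^2$. For $\kappa=10^6$, for instance, the formula is correct to within six queries however small $\varepsilon$ is. The upper bound is attained by a deterministic algorithm that uses planes. Thus larger sections, more memory and randomization together save at most $4+\frac12\ln\kappa$ queries in the worst case.

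The closest earlier work on smooth sets is the following. Liu and Grimmer [9] obtain accelerated rates from line searches and normals, with constants that depend on the position of a fixed interior point. Luner and Grimmer [10] find a minimax optimal separating hyperplane method for the different task of finding a feasible point. Usmanova et al. [14] project on sets given by smooth constraint functions, whose gradients can be evaluated away from the boundary. Linear minimization oracles are treated in [5, 12].

For smooth strongly convex functions, the optimal rate and the exact complexity are known [15, 13, 4], and our linear rate has the same form. The exponent $2/3$ also occurs for ball optimization oracles [2]. To our knowledge, the complexity of (1.1) has not been determined to the precision of (1.3) before.

Several of our tools are borrowed. Shrinking a ball that encloses the solution is the idea of geometric descent [1], and merging two half-spaces into one goes back to Haugazeau [7]. The lower bound follows the scheme of revealing one direction per query [11], with local smoothing as in [6] and a random rotation as in [16]. The new ingredients are a rule for choosing the point in each section and a chain of constraints that makes the resulting estimate almost exact.

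Section 2 fixes the model. The algorithm is given in Section 3 and analyzed in Section 4. Section 5 constructs the hard bodies, Section 6 compares the two bounds, and Section 7 contains a discussion.

## 2. The Model

We take $a=0$ and $n\ge2$, and write $B_s=\{z:\|z\|\le s\}$, with $B_\infty=\mathbb R^n$. The projection on a closed convex set $X$ is denoted by $P_X$.

An $r$-smooth convex body has the form $\mathcal C=K+B_r$, where $K$ is the compact convex set of centers of its inside balls of radius $r$. The boundary $\partial\mathcal C$ consists of the points at distance $r$ from $K$. The inner unit normal at such a point is $m(x)=(P_Kx-x)/r$, which is continuous in $x$. Hence

$$x+r\,m(x)\in K,\qquad K\subset H(x):=\{z:\ m(x)^T(z-x)\ge r\}. \tag{2.1}$$

Let $c^*=P_K0$. Then $\|c^*\|=d+r$ and

$$x^*=\Pi(c^*),\qquad\text{where }\ \Pi(z)=z-P_{B_r}z. \tag{2.2}$$

The map $\Pi$ is nonexpansive, so it is enough to locate $c^*$.

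A point $x\in\partial\mathcal C$ is *visible* if $m(x)^Tx\ge0$. The first point of $\mathcal C$ on a ray from the origin is visible, because of the inside ball tangent there. The *residual* of a visible point $x$ is $\frac12\|x\|\sin\nu$, where $\nu$ is the angle between $x$ and $m(x)$. This is half the distance from the origin to the normal line at $x$. The same angle is used in the stopping rule of [3].

An *instance* consists of an $r$-smooth convex body not containing the origin and a visible point $x_0$. The class $\mathcal P(r,\delta,R)$ contains the instances for which $d+r\le\delta$ and the residual of $x_0$ is at most $R$.

An algorithm is given $x_0$, $m(x_0)$, the parameters of the class and $\varepsilon$. A *query* is an affine subspace $S$ of dimension at most $p$. The answer is the set $\mathcal C\cap S$, together with $m(x)$ for all $x\in\partial\mathcal C\cap S$. Queries may be adaptive and random, and all other computation is free. The algorithm *succeeds* if its output, which need not be feasible, is within $\varepsilon$ of $x^*$.

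We define $N_p$ as the least $N$ such that, for every $n$, some algorithm with at most $N$ queries succeeds with probability at least $1/2$ on each instance of the class in $\mathbb R^n$.

## 3. Conjugate 2-Dimensional Section Algorithm

The algorithm uses $r$ and a number $\delta\in[d+r,\infty]$. The choice $\delta=\infty$ requires no knowledge of $d$. At iteration $k$ it holds a center $c_k\in K$ and a half-space

$$H_k=\{z:\ w_k^Tz\ge b_k\}\supset K,\qquad b_k>0.$$

From these it computes

$$v_k=P_{H_k\cap B_\delta}(c_k/2),\qquad R_k^2=v_k^T(c_k-v_k). \tag{3.1}$$

The first lemma shows that $R_k$ is real and bounds the error of $v_k$.

**Lemma 1** *Let $c\in K$, let $X$ be a closed convex set containing $c^*$, and let $v=P_X(c/2)$. Then*

$$z^T(c-z)+\|z-v\|^2\le v^T(c-v)\quad\text{for all }z\in X. \tag{3.2}$$

*In particular, $\|c^*-v\|^2\le v^T(c-v)$.*

**Proof** We have $z^T(c-z)=\|c\|^2/4-\|z-c/2\|^2$. For $z\in X$, the projection inequality gives $\|z-c/2\|^2\ge\|z-v\|^2+\|v-c/2\|^2$, which is (3.2). Finally, $c^{*T}(c-c^*)\ge0$ because $c^*=P_K0$. *q.e.d.*

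We start with $c_0=x_0+r\,m(x_0)$ and $H_0=H(x_0)$. Write $c_0=h\,m(x_0)+c_\perp$ with $c_\perp\perp m(x_0)$. Then $h\ge r$, and the maximum of $z^T(c_0-z)$ on $H_0$ is $\|c_\perp\|^2/4$. So $R_0$ is at most the residual of $x_0$.

At iteration $k$ we query a plane $S_k$ through the origin that contains $c_k$ and $w_k$. The section $\mathcal C\cap S_k$ contains a disc about $c_k$ and misses the origin. The rays from the origin that meet it form a cone. Their first points in $\mathcal C$ form a compact arc $\Gamma_k$ of visible points.

For $x\in\Gamma_k$ we have $m(x)^T(c_k-x)\ge r$, so the projection of $m(x)$ on $S_k$ is nonzero. Let $u(x)$ be this projection normalized to unit length. Let $t(x)$ be the unit tangent obtained from $u(x)$ by a quarter turn in a fixed sense. If $x$ were taken as the next point, the next estimate of $c^*$ would be

$$v(x)=P_{X(x)}\Big(\frac{x+r\,m(x)}2\Big),\qquad X(x)=H_k\cap H(x)\cap B_\delta. \tag{3.3}$$

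Both half-spaces contain $c^*$ and exclude the origin, so $2c^*$ is interior to both. Consequently, if $X(x)$ has no interior point, it is a convex subset of the sphere $\partial B_\delta$, and so equals $\{c^*\}$. If this happens for some $x\in\Gamma_k$, the algorithm returns the exact solution and we put $R_{k+1}=0$. We exclude this case from now on. Then Slater's condition holds in (3.3), and $v(x)$ is continuous on $\Gamma_k$.

The exact projection on the section, which is used in Algorithm 2 of [3], satisfies $t(x)^Tx=0$. We require instead that the tangent be orthogonal to the *next estimate*:

$$t(x)^Tv(x)=0. \tag{3.4}$$

This is our conjugacy condition.

**Lemma 2** *Equation (3.4) has a solution on $\Gamma_k$. Moreover, for every $x\in\Gamma_k$ and $v=v(x)$,*

$$0\le v^T(x+r\,m(x)-v)\le v^Tx. \tag{3.5}$$

**Proof** The first inequality follows from Lemma 1. Since $x$ is visible and $v\in H(x)$, we have $\|v\|\ge m(x)^Tv\ge r$. Hence $r\,m(x)^Tv\le\|v\|^2$, which is the second inequality.

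Let $x$ be an endpoint of $\Gamma_k$. The line through $0$ and $x$ misses the interior of $\mathcal C$, so it is tangent to the inside ball at $x$. Thus $u(x)$ is perpendicular to $x$, and it points to the side containing $c_k$. It follows that $t(x)$ is a positive multiple of $x$ at one endpoint and a negative multiple at the other. By (3.5), the continuous function $t(x)^Tv(x)$ is nonnegative at one endpoint and nonpositive at the other. *q.e.d.*

It remains to merge the two half-spaces. Let $x$ solve (3.4), and write $m=m(x)$ and $v=v(x)$. The Karush-Kuhn-Tucker conditions for (3.3) give multipliers $\lambda_1,\lambda_2,\lambda_3\ge0$ with

$$v-\tfrac12(x+rm)=\lambda_1w_k+\lambda_2m-\lambda_3v.$$

If $\lambda_1=\lambda_2=0$, we set $H_{k+1}=H(x)$. Otherwise we set

$$w_{k+1}=\lambda_1w_k+\lambda_2m,\qquad b_{k+1}=\lambda_1b_k+\lambda_2(m^Tx+r). \tag{3.6}$$

In both cases $H_{k+1}$ contains $K$ and excludes the origin. The same optimality conditions show that $v$ is the projection of $(x+rm)/2$ on $H_{k+1}\cap B_\delta$.

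**Algorithm 1** (conjugate 2-dimensional section algorithm)

1. Set $c_0=x_0+r\,m(x_0)$, $H_0=H(x_0)$ and $k=0$.
2. Compute $v_k$ and $R_k$ by (3.1). If $R_k\le\varepsilon$, return $\Pi(v_k)$.
3. Query $S_k$ and find a solution $x_{k+1}\in\Gamma_k$ of (3.4).
4. Set $c_{k+1}=x_{k+1}+r\,m(x_{k+1})$ and form $H_{k+1}$ as above. Increase $k$ and go to step 2.

By construction $v_{k+1}=v(x_{k+1})$. Step 3 is a scalar equation with a known bracket, and each evaluation of $v(x)$ is a projection in a subspace of dimension at most three. By Lemma 1 and (2.2),

$$\|\Pi(v_k)-x^*\|\le\|v_k-c^*\|\le R_k. \tag{3.7}$$

## 4. Linear Convergence

We first collect the properties of $Q$. When a maximizer $\theta$ in (1.2) is under discussion, we write $\beta=r/\sqrt{\theta\rho^2+\theta^2\ell^2}$, so that $Q=(1-\theta)(1-\beta)$.

**Lemma 3** *The function $Q$ is locally Lipschitz and nondecreasing in each argument, and*

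$$\big(1-\sqrt{r/\ell}\,\big)^2=Q(0,\ell)\le Q(\rho,\ell)<1. \tag{4.1}$$

*If $\kappa=\delta/r>1$ and $2\rho^2+r^2\le\delta^2$, then*

$$Q(\rho,\delta)<(1-1/\kappa)^2,\qquad -\ln Q(\rho,\delta)\ge1.65\,\kappa^{-2/3}. \tag{4.2}$$

**Proof** Monotonicity is clear. The maximum in (1.2) is attained because the expression tends to $-\infty$ as $\theta\to0$. For $\rho=0$ the maximizer is $\theta=\sqrt{r/\ell}$. This gives (4.1), and shows that $\theta,\beta\in(0,1)$ at every maximizer. The inequality $\beta<1$ keeps $\theta$ away from zero when $\rho$ and $\ell$ are bounded, so $Q$ is locally Lipschitz.

Now let $\ell=\delta$ and $2\rho^2+r^2\le\delta^2$. If $\theta\le1/(2\kappa^2)$, then $\theta(\rho^2+\theta\delta^2)\le\theta\delta^2/2\le r^2/4$, contrary to $\beta<1$. Thus $\theta>1/(2\kappa^2)$, and

$$(\theta\beta)^2=\frac{r^2}{\rho^2/\theta+\delta^2}>\frac{r^2}{\kappa^2(\delta^2-r^2)+\delta^2}=\kappa^{-4}.$$

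Hence $Q\le(1-\sqrt{\theta\beta})^2<(1-1/\kappa)^2$. Also $\theta\beta^2=r^2/(\rho^2+\theta\delta^2)\ge2/(3\kappa^2)$. By the arithmetic-geometric mean inequality,

$$-\ln Q\ge\theta+\beta\ge3(\theta\beta^2/4)^{1/3}\ge3\cdot6^{-1/3}\kappa^{-2/3}\ge1.65\,\kappa^{-2/3}.$$

*q.e.d.*

The next lemma is where the conjugacy condition is used.

**Lemma 4** *If $\ell>r$ and $\ell\ge\|v_{k+1}\|$, then $R_{k+1}^2\le Q(R_k,\ell)\,R_k^2$.*

**Proof** Assume $R_{k+1}>0$, and write $x=x_{k+1}$, $m=m(x)$, $u=u(x)$, $v=v_{k+1}$. By (3.4), the projection of $v$ on $S_k$ is $\alpha u$ for some $\alpha\le\ell$. By (3.5), $R_{k+1}^2\le\alpha\,u^Tx$. Since $u^Tx\ge0$, we have $\alpha>0$.

Write $m=u\cos\varphi+e\sin\varphi$, where $0\le\varphi<\pi/2$ and $e$ is a unit vector orthogonal to $S_k$. If $\varphi=0$, take $e=0$. Put

$$s=e^Tv,\quad \sigma=\alpha\tan\varphi,\quad \mu=r\sin\varphi,\quad \tau=u^Tx+\frac r{\cos\varphi},\quad G=\alpha(\tau-\alpha).$$

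Then $H(x)=\{z:\ u^Tz+(e^Tz)\tan\varphi\ge\tau\}$.

Since $c_k\in H(x)\cap S_k$, we have $\tau\le u^Tc_k$. Since $w_k\in S_k$ and $v\in H_k\cap B_\delta$, the point $\alpha u$ also lies in $H_k\cap B_\delta$. So (3.2) gives

$$G\le(\alpha u)^T(c_k-\alpha u)\le R_k^2. \tag{4.3}$$

From $v\in H(x)$ we get $G\le\sigma s$. Using $\|v\|^2\ge\alpha^2+s^2$, we also obtain

$$\begin{aligned}R_{k+1}^2&\le\alpha\Big(\tau-\frac r{\cos\varphi}\Big)+r(\alpha\cos\varphi+s\sin\varphi)-\alpha^2-s^2\\&=G-\mu\sigma+s(\mu-s).\end{aligned} \tag{4.4}$$

If $\varphi=0$, the right side is nonpositive. Hence $\sigma>0$, and $s_0:=G/\sigma$ satisfies $s_0\le s$.

We claim that $s_0>\mu$. Suppose not. Then

$$\frac r{\cos\varphi}\le\tau=\alpha+s_0\tan\varphi\le\alpha+\frac{r\sin^2\varphi}{\cos\varphi}.$$

So $\alpha\ge r\cos\varphi$, that is, $\sigma\ge\mu$. If $s\ge\mu$, both $G-\mu\sigma$ and $s(\mu-s)$ are nonpositive. If $s<\mu$, the right side of (4.4) is at most $(\sigma-s)(s-\mu)\le0$. Either case contradicts $R_{k+1}>0$, and the claim follows.

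The function $s(\mu-s)$ decreases for $s\ge\mu$. Therefore

$$R_{k+1}^2\le(\sigma-s_0)(s_0-\mu).$$

In particular $\theta:=s_0/\sigma$ lies in $(0,1)$. Since $\theta G+\theta^2\alpha^2=s_0^2/\sin^2\varphi$, the last bound reads

$$R_{k+1}^2\le G\,(1-\theta)\Big(1-\frac r{\sqrt{\theta G+\theta^2\alpha^2}}\Big).$$

The lemma follows from (4.3) and $\alpha\le\ell$. *q.e.d.*

**Theorem 5** *Apply Algorithm 1 to any instance.*

*(a) If $d+r\le\delta<\infty$, then $R_{k+1}^2\le Q(R_k,\delta)R_k^2$.*

*(b) If $\delta=\infty$, then $R_{k+1}^2\le Q(R_k,d+r+R_k)R_k^2$, and*

$$R_k=O\Big(\big(1-\sqrt{r/(d+r)}\,\big)^k\Big),$$

*with a constant depending only on $r$, $d$ and $R_0$. In this case the feasible point $\Pi(c_k)$ is within $2R_k$ of $x^*$.*

**Proof** Part (a) is Lemma 4 with $\ell=\delta$. For (b), Lemma 4 and (4.1) give $R_{k+1}\le R_k$. By (3.7) we may then take $\ell=d+r+R_k$. Thus $R_k$ decreases at least geometrically. Since $Q$ is locally Lipschitz, the product of the ratios $Q(R_k,d+r+R_k)/Q(0,d+r)$ converges, which gives the rate.

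Finally, (3.2) with $z=c_k$ gives $\|c_k-v_k\|\le R_k$. Hence $\|c_k-c^*\|\le2R_k$, and $\Pi$ is nonexpansive. *q.e.d.*

## 5. A Lower Bound for All Algorithms

We now build bodies on which each query reveals only one new direction. The data are an integer $N\ge0$, numbers $R>0$ and $t_0\ge R^2+r^2$, positive numbers $G_0,\dots,G_N$ with $G_0<R^2$, and numbers $\theta_1,\dots,\theta_N\in(0,1)$. Put $t_k=t_{k-1}+\theta_kG_{k-1}$, and assume that

$$G_k<G_{k-1}(1-\theta_k)\Big(1-\frac r{\sqrt{\theta_kG_{k-1}+\theta_k^2t_{k-1}}}\Big),\qquad 1\le k\le N. \tag{5.1}$$

Set $\theta_{N+1}=1$ and $\delta_*=\sqrt{t_N+G_N}$. Let $e_{-1},e_0,e_1,\dots,e_{N+1}$ be orthonormal vectors. Put $\gamma_0=\sqrt{t_0}$, and for $1\le j\le N+1$ put

$$\gamma_j=\sqrt{\theta_jG_{j-1}},\quad \sigma_j=\frac{\gamma_j}{\theta_j},\quad g_j=\sum_{i=0}^{j-1}\gamma_ie_i+\sigma_je_j,\quad W_j=t_{j-1}+G_{j-1}.$$

The vector $z^*=g_{N+1}=\sum_{i=0}^{N+1}\gamma_ie_i$ has norm $\delta_*$, and $g_j^Tz^*=W_j$ for every $j$. We have $W_k-W_{k+1}=(1-\theta_k)G_{k-1}-G_k$ and $\|g_k\|^2=t_{k-1}+G_{k-1}/\theta_k$. So (5.1) is equivalent to

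$$W_k-W_{k+1}>(\sigma_k-\gamma_k)\frac{r\sigma_k}{\|g_k\|},\qquad 1\le k\le N. \tag{5.2}$$

In particular the $W_j$ decrease.

For the starting point, let $h=\sqrt{t_0-R^2}\ge r$ and put

$$m_0=\frac{he_0+Re_{-1}}{\gamma_0},\qquad c_0=hm_0+2R\,\frac{Re_0-he_{-1}}{\gamma_0},\qquad x_0=c_0-rm_0.$$

Then $m_0^Tc_0=m_0^Tg_j=h$ and $g_j^Tc_0=t_0+R^2>W_j$ for every $j$.

For a small $\eta>0$, define $\eta_j=(N+2-j)\eta$ and

$$\begin{gathered}\phi_j(z)=g_j^Tz-W_j-\eta_j(\|z\|^2-\delta_*^2),\\ K_k=\{z:\ m_0^Tz\ge h,\ \ \phi_j(z)\ge0\ \text{ for }1\le j\le k\},\qquad \mathcal C_k=K_k+B_r.\end{gathered} \tag{5.3}$$

The quadratic terms make these convex sets compact. The hard body is $\mathcal C=\mathcal C_{N+1}$, with set of centers $K=K_{N+1}$.

For small $\eta$ we have $c_0\in K$, and $2c_0$ satisfies all constraints strictly. Hence $x_0$ is a visible boundary point with normal $m_0$ and residual $R$, and

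$$\|x_0\|^2=4R^2+(h-r)^2. \tag{5.4}$$

Also $z^*\in K$, and $\phi_{N+1}(z)\le(\frac12-\eta)(\|z\|^2-\delta_*^2)$. So $K$ has no point of norm less than $\delta_*$ when $\eta<\frac12$. Therefore

$$d+r=\delta_*,\qquad x^*=(1-r/\delta_*)\,z^*. \tag{5.5}$$

**Lemma 6** *There are $\eta>0$ and $\zeta>0$, independent of $n$ and of the orthonormal vectors, with the following property. If $1\le k\le N$, $x\in\mathcal C_k$ and $|e_j^Tx|\le\zeta$ for all $j\ge k$, then $P_{K_k}x\in K$.*

**Proof** First suppose that $e_j^Tx=0$ for all $j\ge k$, and let $z=P_{K_k}x$. Then $\|z-x\|\le r$, and there are multipliers $\lambda_i\ge0$ with

$$z-x=\lambda_0m_0+\sum_{i=1}^k\lambda_i(g_i-2\eta_iz). \tag{5.6}$$

Taking components in (5.6), we find that $e_j^Tz=0$ for $j>k$, and that $\xi=e_k^Tz$ satisfies

$$\Big(1+2\sum_{i=1}^k\lambda_i\eta_i\Big)\xi=\lambda_k\sigma_k.$$

Thus $0\le\xi\le\min(r,\lambda_k\sigma_k)$. For $j>k$ we have $g_j^Tz=g_k^Tz-(\sigma_k-\gamma_k)\xi$. Since $\phi_k(z)\ge0$ and $W_j\le W_{k+1}$, it follows that

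$$\phi_j(z)\ge W_k-W_{k+1}-(\sigma_k-\gamma_k)\xi+(j-k)\eta(\|z\|^2-\delta_*^2). \tag{5.7}$$

We show that the right side is positive for small $\eta$, uniformly in $x$. If $\|z\|\ge\eta^{-2/3}$, the last term tends to infinity as $\eta\to0$, while the others are bounded.

If $\|z\|<\eta^{-2/3}$, then $g_i-2\eta_iz=g_i+O(\eta^{1/3})$. The vectors $m_0,g_1,\dots,g_k$ have positive pairwise inner products, so the same is true of the vectors in (5.6) for small $\eta$. Hence $\lambda_k\|g_k-2\eta_kz\|\le\|z-x\|\le r$, and

$$\xi\le r\sigma_k/\|g_k\|+O(\eta^{1/3}).$$

Positivity now follows from (5.2). Fix an $\eta$ that is small enough for all $k$.

The functions $\phi_j(P_{K_k}x)$, $j>k$, are continuous on the compact set $\mathcal C_k$. They are positive wherever the components $e_i^Tx$, $i\ge k$, all vanish. Hence they remain positive when these components are at most some $\zeta>0$ in absolute value.

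Finally, the sets (5.3) are invariant under orthogonal maps that fix all the $e_i$. We may therefore work in the span of the $e_i$ and one further vector. So $\zeta$ does not depend on $n$. *q.e.d.*

**Lemma 7** *Assume (5.1), fix $p$, and let $\varepsilon<(1-r/\delta_*)\sqrt{G_N}$. For all large $n$, every algorithm with at most $N$ queries succeeds with probability less than $1/2$ on one of the instances above.*

**Proof** Fix $e_{-1}$ and $e_0$, which determine the input of the algorithm. Choose $e_1,\dots,e_{N+1}$ as a uniformly random orthonormal system in their orthogonal complement. Decrease $\zeta$ so that $\varepsilon+\zeta<(1-r/\delta_*)\sqrt{G_N}$.

All the $\mathcal C_k$ lie in a ball $B_\Omega$, with $\Omega$ independent of $n$. We may assume that the algorithm makes exactly $N$ queries. We may also assume that its output $\hat x$ lies in $B_\Omega$, since projecting on this ball does not increase the error.

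Run the algorithm, answering its $k$-th query $S_k$ according to $\mathcal C_k$. If the answers become inconsistent, let it continue in any fixed way. Put $S_{N+1}=\{\hat x\}$. For $k\le N+1$, the set $S_k$ depends only on the random seed and on $e_1,\dots,e_{k-1}$.

Given these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-N-2$. The expected squared length of its projection on the linear span of $S_k$ is therefore at most $(p+1)/(n-N-2)$. By Markov's inequality and a union bound, the event

$$|e_j^Tx|\le\zeta\quad\text{for all }1\le k\le j\le N+1\text{ and all }x\in S_k\cap B_\Omega \tag{5.8}$$

fails with probability at most

$$\frac{(N+1)^2(p+1)\,\Omega^2}{\zeta^2\,(n-N-2)}.$$

This is less than $1/2$ for large $n$.

Suppose that (5.8) holds. By Lemma 6 and $K\subset K_k$, we have $P_Kx=P_{K_k}x$ for every $x\in S_k\cap\mathcal C_k$. So $\mathcal C$ and $\mathcal C_k$ have the same section by $S_k$, with the same boundary points and normals. The run is then exactly the run on $\mathcal C$. By (5.5),

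$$\|\hat x-x^*\|\ge e_{N+1}^T(x^*-\hat x)\ge(1-r/\delta_*)\sqrt{G_N}-\zeta>\varepsilon.$$

The probability of success, averaged over the instances, is thus less than $1/2$. *q.e.d.*

## 6. The Number of Sections

For fixed $r$ and $\delta$, write $\Lambda(\rho)=-\ln Q(\rho,\delta)$. This function is positive and nonincreasing. Define two sequences by

$$\rho_0=R,\quad \rho_{k+1}=\rho_k\,e^{-\Lambda(\rho_k)/2};\qquad\quad \pi_0=\varepsilon,\quad \pi_{j+1}=\pi_j\,e^{\Lambda(\pi_j)/2},$$

and put

$$M=\min\{k:\rho_k\le\varepsilon\},\qquad J=\max\{j:\pi_j<R\},\qquad I=\int_\varepsilon^R\frac{2\,d\rho}{\rho\,\Lambda(\rho)}.$$

The first sequence will bound the error of Algorithm 1. The second, read backwards, will define a hard body. In the variable $\ln\rho^2$ they are the explicit and the implicit Euler schemes for one differential equation, which is why $M$ and $J$ are so close.

**Theorem 8** *Let $p\ge2$, $0<\varepsilon<R$ and $2R^2+r^2\le\delta^2$. For the class $\mathcal P(r,\delta,R)$,*

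$$J\le N_p\le M, \tag{6.1}$$

*and Algorithm 1 always succeeds within $M$ queries. If moreover $\kappa=\delta/r\ge16$, then*

$$I-2-\tfrac14\ln\kappa\ \le\ J\ \le\ N_p\ \le\ M\ \le\ I+2+\tfrac14\ln\kappa. \tag{6.2}$$

**Proof** Theorem 5(a) and the monotonicity of $Q$ give $R_k\le\rho_k$. With (3.7), this proves the upper bound in (6.1).

For the lower bound we may assume $J\ge1$. Put $N=J-1$ and $G_k=\pi_{J-k}^2$ for $0\le k\le N$. For $1\le k\le N$, let $\theta_k$ be a maximizer for $Q(\sqrt{G_k},\delta)$. Then

$$G_k=G_{k-1}(1-\theta_k)\Big(1-\frac r{\sqrt{\theta_kG_k+\theta_k^2\delta^2}}\Big)<(1-\theta_k)G_{k-1}. \tag{6.3}$$

Define $t_N=\delta^2-G_N$ and $t_{k-1}=t_k-\theta_kG_{k-1}$. By (6.3), $t_k+G_k$ decreases with $k$, so it is at least $\delta^2$ for every $k$. In particular $t_0>\delta^2-R^2\ge R^2+r^2$. Moreover,

$$\theta_kG_{k-1}+\theta_k^2t_{k-1}\ge\theta_k(1-\theta_k)G_{k-1}+\theta_k^2\delta^2>\theta_kG_k+\theta_k^2\delta^2.$$

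Together with (6.3), this gives (5.1). The resulting instances have $\delta_*=\delta$ and belong to the class. By (4.2),

$$(1-r/\delta)\sqrt{G_N}=\frac{(1-1/\kappa)\,\varepsilon}{\sqrt{Q(\varepsilon,\delta)}}>\varepsilon.$$

Lemma 7 shows that $J-1$ queries do not suffice. This proves (6.1).

Now let $\kappa\ge16$. By (4.1), $\Lambda(0)\le\frac83\kappa^{-1/2}$. With (4.2) we obtain

$$L:=\ln\frac{\Lambda(0)}{\Lambda(R)}\le\frac12+\frac16\ln\kappa. \tag{6.4}$$

For $0\le k\le M-2$, the interval $[\rho_{k+1},\rho_k]$ lies in $[\varepsilon,R]$. Its contribution to $I$ is at least

$$\frac{\Lambda(\rho_k)}{\Lambda(\rho_{k+1})}\ge1-\ln\frac{\Lambda(\rho_{k+1})}{\Lambda(\rho_k)}.$$

Summation gives $M\le I+1+L$.

For $0\le j\le J$, put $\bar\pi_{j+1}=\min(\pi_{j+1},R)$. The interval $[\pi_j,\bar\pi_{j+1}]$ contributes at most $\omega_j=\Lambda(\pi_j)/\Lambda(\bar\pi_{j+1})$ to $I$. We claim that $\omega_j\le2$. By (4.1), $Q(\cdot,\delta)\ge9/16$, so $\bar\pi_{j+1}\le\frac43\pi_j$. Let $\theta$ and $\beta$ belong to a maximizer for $Q(\bar\pi_{j+1},\delta)$. Then $\beta\le7/16$, and using the same $\theta$ at $\pi_j$ gives

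$$Q(\pi_j,\delta)\ge(1-\theta)\big(1-\tfrac43\beta\big)\ge(1-\theta)^2(1-\beta)^2=Q(\bar\pi_{j+1},\delta)^2.$$

This is the claim. Since $\omega\le1+\frac32\ln\omega$ on $[1,2]$, summation gives $I\le J+1+\frac32L$. Now (6.2) follows from (6.4). *q.e.d.*

The two ends of the accuracy range can be evaluated in closed form. We begin with high accuracy.

**Corollary 9** *Fix $p\ge2$ and positive $r,\delta,R$ with $2R^2+r^2\le\delta^2$, and put $\kappa=\delta/r$. As $\varepsilon\to0$,*

$$N_p=\frac{\ln(R/\varepsilon)}{-\ln(1-\kappa^{-1/2})}+O(1).$$

**Proof** By (4.1), $\pi_j\le\varepsilon(1-\kappa^{-1/2})^{-j}$. As in the proof of Theorem 5(b), $\rho_k=O((1-\kappa^{-1/2})^k)$. The result follows from (6.1). *q.e.d.*

By Theorem 5(b), Algorithm 1 attains this rate even without a bound on $d$. At moderate accuracy we can also dispense with the assumptions on $d$ and on the residual.

**Theorem 10** *Fix $p\ge2$ and $\epsilon\in(0,\frac12)$. Consider the class of all $r$-smooth instances with $\|x_0-a\|\le D$, and the accuracy $\varepsilon=\epsilon D$. As $D/r\to\infty$,*

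$$N_p=\big(1-(2\epsilon)^{2/3}\big)\,(D/r)^{2/3}+O(1),$$

*where the constant depends only on $\epsilon$. The upper bound is attained by Algorithm 1 with $\delta=\infty$.*

**Proof** Put $\chi=(r/D)^{2/3}$ and $\vartheta(\rho)=(r/(2\rho))^{2/3}$. For $\epsilon D\le\rho\le D/2$, the quantity $\vartheta$ is of exact order $\chi$. The function $\theta+r/(\rho\sqrt\theta)$ has the minimum $3\vartheta$, attained at $\theta=\vartheta$.

Taking $\theta=\vartheta$ in (1.2) gives $Q(\rho,2D)\ge(1-\vartheta)(1-2\vartheta)$. Hence $\theta,\beta\le3\vartheta$ at a maximizer. It follows that $\beta=(1-O(\chi))\,r/(\rho\sqrt\theta)$ there, and therefore

$$Q(\rho,2D)=1-3\vartheta(\rho)+O(\chi^2). \tag{6.5}$$

Multiplying $\rho^2$ by any factor of the form (6.5) decreases $1/\vartheta(\rho)$ by $1+O(\chi)$. Passing from $\rho=D/2+O(r)$ to $\rho=\epsilon D+O(r)$ in this way takes

$$\big(1-(2\epsilon)^{2/3}\big)\chi^{-1}+O(1) \tag{6.6}$$

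steps.

For the upper bound, we have $R_0\le D/2$, and $d+r+R_k\le2D$ when $r\le D/2$. By Theorem 5(b) and monotonicity, Algorithm 1 stops within the number of steps in (6.6).

For the lower bound, take $R=D/2$, $t_0=R^2+r^2$ and $G_0=(R-r)^2$, and put

$$\theta_k=\vartheta\big(\sqrt{G_{k-1}}\big),\qquad G_k=(1-\theta_k)(1-2\theta_k)\,G_{k-1}.$$

Stop at the last index $N$ with $(1-2r/D)\sqrt{G_N}>\epsilon D$. Then $N$ is given by (6.6). Condition (5.1) holds because $r/\sqrt{\theta_kG_{k-1}}=2\theta_k$ and $t_{k-1}>0$. By (5.4), $\|x_0\|=D$, and clearly $\delta_*\ge D/2$. Lemma 7 shows that $N$ queries do not suffice. *q.e.d.*

## 7. Discussion

For smooth convex bodies, the plane sections introduced in [3] give almost all that sections of any fixed dimension can give in the worst case. Two changes to the sequential 2-dimensional projection algorithm achieve this. The plane contains the normal of an accumulated half-space, and the point in the plane is chosen by (3.4).

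The lower bound concerns the whole class of $r$-smooth bodies and makes no claim about ellipsoids. For an ellipsoid with matrix $A$, the vector $x^*-a$ solves a linear system with matrix $I+\mu A$, whose condition number is at most $1+d/r$. Krylov subspaces therefore approximate it at the Chebyshev rate, which is faster than the rate in Corollary 9. The lower bound also requires $n$ to be large in terms of the other parameters.

Our results count sections, and they assume that $r$ is known and that (3.4) is solved exactly. We have not analyzed inexact solutions of (3.4) or tested the algorithm numerically. Two questions remain open. The first is to close the logarithmic gap between $J$ and $M$. The second is whether (1.3) still holds for $p=1$, when each query reveals only the intersection with a line and the normals at its ends.
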